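\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{titlesec}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\titleformat{\section}[hang]{\large\scshape}{\thesection.}{1em}{}
\newtheoremstyle{sc}{0.3cm}{0.3cm}{\itshape}{}{\scshape}{:}{0.5em}{}
\theoremstyle{sc}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hp}{\hat{\pi}}
\newcommand{\bp}{\bar{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
{\huge\textsc{On the Existence of Simulation-based\\[4pt] Estimators under Separation}}
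\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\footnotesize
\textsc{Abstract:} Simulation-based bias corrections for logistic regression can be started from an auxiliary estimator that is finite on every sample, in the hope that the corrected estimator will then withstand separation. We determine exactly how far this is possible for the Just identified Indirect inference Estimator (JIE) of Guerrier, Karemera, Orso and Victoria-Feser. The covariates are held fixed, and the binding function, which is the expectation of the auxiliary estimator, is evaluated without simulation error. Under complete separation, no auxiliary estimator with an injective binding function yields a solution. This bound is attained: for every design, an explicit cubic statistic has an injective binding function and yields a finite solution on all other samples, including the quasi-completely separated ones, where maximum likelihood fails. An auxiliary estimator that is continuous in the design and has an injective binding function for all designs cannot do so on any separated sample. We then show that the JIE based on pseudo-values also overcomes quasi-complete separation, provided that the model does not split into independent submodels and the pseudo-value constant is below an explicit design-dependent threshold. Without a restriction on this constant, it can fail even where maximum likelihood succeeds. For Gaussian covariates with dimension proportional to the sample size, the Cand\`es--Sur curve is the exact limit of well-posedness over all auxiliary estimators. For sparse paired comparisons between equally strong teams, in contrast, a suitable JIE exists with probability tending to one, while the maximum likelihood estimator exists with probability tending to zero.
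\end{quote}

\section{Introduction}
\label{sec:intro}

Before the bias of an estimator can be discussed, the estimator has to exist. In logistic regression this is a real concern. The Maximum Likelihood Estimator (MLE) is finite if and only if no hyperplane separates the two response classes \citep{Silv81,AlAn84}. The separation is called complete if the hyperplane can be chosen to contain no observation, and quasi-complete otherwise. Both kinds become common when the number of parameters $p$ grows with the sample size $n$. Quasi-complete separation is typical of categorical covariates. Complete separation sets in for Gaussian covariates when $p/n$ crosses the curve found by \citet{CaSu20}.

Several estimators are known to be finite on every sample. Among them are the bias-reduced estimator of \citet{Firt93}, as proved by \citet{KoFi21}, and the estimator of \citet{RoCh03}, which replaces the responses $0$ and $1$ by pseudo-values $\delta$ and $1-\delta$. Corrections that are applied after fitting, such as the bootstrap and the jackknife, are in a weaker position. They break down when the initial estimator is infinite on the observed sample or on any resampled one \citep[see the discussion in][]{KoLu20}.

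\citet{GKOV18} propose a natural way around this difficulty. Their Just identified Indirect inference Estimator (JIE) is the parameter value under which the average of an auxiliary estimator over simulated samples equals its observed value.\footnote{The construction goes back to \citet{GMR93}. See \citet{Kuk95} for the Iterative Bootstrap used to compute it, and \citet{MaSm98} for its role in bias correction.} The auxiliary estimator need not be consistent, so it can be computed from pseudo-values, and it is then finite on all samples. The resulting JIE is presented as being protected against separation, there and in \citet{GKOV20a}. However, a finite auxiliary estimator only ensures that the matching equation can be written down. That the equation has a solution is assumed in \citet{GKOV18}, and the later theory of \citet{GKOV20b} and \citet{Zhan22} concerns bias and asymptotic behaviour. We know of no earlier result that identifies the samples on which a solution exists, or that limits what the choice of auxiliary estimator can achieve in this respect.

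In this paper, we give such results for every finite $n$ and $p$. They concern fixed covariates and the limit of infinitely many simulations, as described in Section~\ref{sec:setting}; finitely many simulations are treated in Section~\ref{sec:finiteH}. In Section~\ref{sec:exist}, we show that no JIE has an identified solution under complete separation, and we construct one that has an identified solution on every other sample. Indirect inference can therefore exist strictly more often than the MLE, and the largest possible gain is exactly the probability of quasi-complete separation. We also show that the pseudo-value JIE is well posed on the same optimal set of samples, if $\delta$ is small enough and the model does not split into independent submodels. In both cases the gain comes from a strict Jensen inequality in the degenerate models that arise when the parameter tends to infinity. Section~\ref{sec:gauss} shows that, for Gaussian covariates, no JIE is well posed beyond the Cand\`es--Sur curve, and that pseudo-values with small $\delta$ reach any point below it. Section~\ref{sec:discrete} gives discrete designs in which the gain over the MLE is as large as it can be, and Section~\ref{sec:concl} discusses what remains open. The proofs are collected in the appendices.

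\section{General setting}
\label{sec:setting}

A \emph{design} is a matrix $X\in\R^{n\times p}$ of rank $p$ with nonzero rows $x_1^T,\dots,x_n^T$. It may contain an intercept. For $q\in[0,1]^n$, let $P_q$ be the law of a vector $Y$ of independent Bernoulli variables with means $q_i$. The logistic model is $P_{q(\theta)}$, where
\[
q_i(\theta)\equiv\mu(x_i^T\theta),\qquad \mu(t)\equiv 1/(1+e^{-t}),\qquad \theta\in\R^p .
\]
For a sample $y\in\{0,1\}^n$, put $\sigma_i\equiv 2y_i-1$. A vector $b\neq0$ \emph{separates} $y$ if $\sigma_ix_i^Tb\ge0$ for all $i$, and it separates $y$ \emph{completely} if all these inequalities are strict. The MLE exists exactly when $y$ is not separated. We write $\|\cdot\|$ for the Euclidean and operator norms, and $t_\pm\equiv\max(\pm t,0)$.

An \emph{auxiliary estimator} is an arbitrary map $\hp:\{0,1\}^n\to\R^p$, which may depend on $X$. Let
\[
\bp(q)\equiv\E_q[\hp(Y)],\qquad \pi(\theta)\equiv\bp(q(\theta)).
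\]
The map $\bp$ is a polynomial, and $\pi$ is the \emph{binding function}. In the limit of infinitely many simulations, the JIE is a root of
\begin{equation}
\pi(\theta)=\hp(y).
\label{eq:jie}
\end{equation}
This is also the definition used by \citet{Zhan22}. The Iterative Bootstrap (IB) is the sequence $\theta^{(k+1)}=\theta^{(k)}+\hp(y)-\pi(\theta^{(k)})$, and any limit of it is a root.

We use two strengthenings of the bare existence of a root.
\begin{itemize}
\item The JIE is \emph{well posed} at $y$ if \eqref{eq:jie} has a root and $\liminf_{\|\theta\|\to\infty}\|\pi(\theta)-\hp(y)\|>0$. Every minimizing sequence of the criterion $\|\pi(\theta)-\hp(y)\|$ is then bounded, as happens for the likelihood when the MLE exists.
\item A root is \emph{identified} if every $\theta$ in some neighbourhood of it is the only point of $\R^p$ at which the binding function takes the value $\pi(\theta)$. If $\pi$ is injective, any root is identified.
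\end{itemize}

The auxiliary estimator of main practical interest is the \emph{pseudo-value MLE}. For $\delta\in(0,1/2)$, let $\tilde y_i\equiv\delta+(1-2\delta)y_i$.\footnote{This is the symmetric transformation used in \citet[equation (9)]{GKOV20a}. The formula printed in \citet{GKOV18} modifies only the zeros.} We also allow a quadratic penalty, given by a symmetric positive semidefinite matrix $K$, and define
\begin{equation}
\hp_{\delta,K}(y)\equiv\argmin_{\beta\in\R^p}\ \sum_{i=1}^n\Big[\log\big(1+e^{x_i^T\beta}\big)-\tilde y_i\,x_i^T\beta\Big]+\frac12\beta^TK\beta .
\label{eq:ps}
\end{equation}
The objective is strictly convex and coercive, so the minimizer always exists. We write $\hp_\delta\equiv\hp_{\delta,0}$. The JIE based on $\hp_\delta$ is called JIE-MLE-ps in \citet{GKOV18}, whose simulations use $\delta=0.05$.

\begin{Remark}
\label{rem:mle}
If $\hp(y)=X^Ty$, then $\pi$ is injective and \eqref{eq:jie} is the likelihood equation. The MLE is therefore itself a JIE, and it is the natural benchmark.
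\end{Remark}

\section{Existence of Simulation-based Estimators}
\label{sec:exist}

We begin with a bound that holds for all auxiliary estimators (Section~\ref{sec:lower}) and show that it is attained (Section~\ref{sec:cubic}). We then turn to pseudo-values (Section~\ref{sec:ps}) and to finitely many simulations (Section~\ref{sec:finiteH}). These results are combined in Section~\ref{sec:main}. Assumptions are needed only for pseudo-values: the one labelled ``A'' concerns the design, and those labelled ``B'' concern the size of $\delta$.

\subsection{A Bound for All Auxiliary Estimators}
\label{sec:lower}

\begin{Proposition}
\label{prop:lower}
Let $\hp$ be any auxiliary estimator.
\begin{enumerate}
\item If \eqref{eq:jie} has an identified root, then the JIE is well posed at $y$.
\item If $y$ is completely separated, then the JIE is not well posed at $y$, and so \eqref{eq:jie} has no identified root.
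\item If $y$ is completely separated and $\pi$ is injective on $\R^p$, then \eqref{eq:jie} has no root and the IB converges from no starting value. Moreover, every minimizer of $\|\pi(\theta)-\hp(y)\|$ over a compact set lies on the boundary of that set.
\end{enumerate}
\end{Proposition}

The proof, given in Appendix~\ref{app:lower}, is topological and uses no property of $\hp$. The proposition therefore covers Firth's estimator, penalized estimators and the robust auxiliary estimator of \citet{GKOV18}.

\begin{Remark}
The obstruction is already present at a finite distance. Let $b$ be a unit vector with margin $\nu\equiv\min_i\sigma_ix_i^Tb>0$, and let $d$ be the diameter of the range of $\hp$. A union bound gives $\|\pi(tb)-\hp(y)\|\le nd\,e^{-t\nu}$ for $t>0$. Suppose that the bias $\pi(\theta)-\theta$ is a contraction of modulus $\lambda<1$ on a set containing both a root $\hat\theta$ and $tb$. Then $(1-\lambda)\|tb-\hat\theta\|\le nd\,e^{-t\nu}$. This is impossible once $t\ge\|\hat\theta\|+1$ and $t>\nu^{-1}\log\{nd/(1-\lambda)\}$.
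\end{Remark}

Most auxiliary estimators are given by one formula for all designs and vary continuously with $X$. For these, the bound extends to every kind of separation.

\begin{Proposition}
\label{prop:cont}
Fix $n$ and $p$. Suppose that $X\mapsto\hp_X(y)$ is continuous for every $y$, and that the binding function $\pi_X$ is injective on $\R^p$ for every design $X$. Then, for every design, \eqref{eq:jie} has a root only if the MLE exists.
\end{Proposition}

The proof is also in Appendix~\ref{app:lower}. To improve on the MLE, one must thus give up either continuity in the design or injectivity for some designs. The next two sections show that either concession is enough.

\subsection{An Auxiliary Estimator that Attains the Bound}
\label{sec:cubic}

Let $z(y)\equiv X^T(y-\frac12\one)$ be the centred sufficient statistic. For $\eps>0$, define
\begin{equation}
\hp^{\,\mathrm{cub}}_\eps(y)\equiv\big(1+\eps\|z(y)\|^2\big)\,z(y).
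\label{eq:cubic}
\end{equation}

\begin{Proposition}
\label{prop:cubic}
For every design $X$ there is an $\eps_0(X)>0$ such that, for all $\eps\in(0,\eps_0(X))$, the binding function of $\hp^{\,\mathrm{cub}}_\eps$ is injective on $\R^p$, and \eqref{eq:jie} has a root for every $y$ that is not completely separated.
\end{Proposition}

The proof is given in Appendix~\ref{app:cubic}, and its idea is as follows. A separated sample has its sufficient statistic on a face of the polytope of mean values. Because $\|z\|^2$ is convex, the JIE moves the fitted mean away from this face and into the polytope, by an amount proportional to the variance that remains on the face. This variance is zero only at the vertices, and the vertices are the completely separated samples.

\subsection{Existence of the JIE Based on Pseudo-values}
\label{sec:ps}

Pseudo-values do not always help. Consider a one-way layout with one parameter per group, such as a $2\times2$ table. The binding function of $\hp_\delta$ acts on each group separately, and it increases strictly from $-\log\{(1-\delta)/\delta\}$ to $\log\{(1-\delta)/\delta\}$ without reaching either value. Hence the JIE exists exactly when the MLE does. Our first assumption excludes models that split in this way.

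\renewcommand{\theAssumption}{A}
\begin{Assumption}
\label{as:A}
There is no decomposition $\R^p=V_1\oplus V_2$ into nonzero subspaces such that every $x_i$ is orthogonal to $V_1$ or to $V_2$, and $v_1^TKv_2=0$ for all $v_1\in V_1$ and $v_2\in V_2$.
\end{Assumption}

We call a design \emph{irreducible} if Assumption~\ref{as:A} holds with $K=0$. This means that no linear reparametrization turns the model into two unrelated regressions.

For any other design, the assumption can be enforced by a rank-one penalty. In any decomposition that satisfies the condition on the rows, counting dimensions shows that each $V_j$ is the orthogonal complement of a set of rows. Only finitely many subspaces can therefore occur. If $v$ is orthogonal to none of them, Assumption~\ref{as:A} holds with $K=\lambda vv^T$ for every $\lambda>0$.

For the second assumption, let $n_i$ be the number of rows equal to $x_i^T$. Let $\mathcal B$ be the finite set of unit vectors that are orthogonal to $p-1$ linearly independent rows.

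\renewcommand{\theAssumption}{B$_1$}
\begin{Assumption}
\label{as:B1}
The pseudo-value constant satisfies
\[
0<\delta<\delta_0(X)\equiv\min_{b\in\mathcal B}\ \min_{i:\,x_i^Tb\neq0}\ \frac{n_i|x_i^Tb|}{2\|Xb\|_1}.
\]
\end{Assumption}

Neither irreducibility nor $\delta_0(X)$ changes when the whole design is replicated. For example, the balanced main-effects design with two binary factors is irreducible and has $\delta_0=1/4$. The same is true of the design with rows $(1,0)$, $(0,1)$ and $(1,1)$.

\begin{Proposition}
\label{prop:ps}
Under Assumption~\ref{as:B1}, there is a $k_0(X,\delta)>0$ with the following property. If $\|K\|\le k_0(X,\delta)$ and Assumption~\ref{as:A} holds, then the JIE based on $\hp_{\delta,K}$ is well posed at every $y$ that is not completely separated.
\end{Proposition}

The proof is given in Appendix~\ref{app:ps} and involves no asymptotics. It does not give uniqueness, which we obtain for replicated designs in Appendix~\ref{app:rep}.

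\begin{Proposition}
\label{prop:rep}
Fix a design $X_0$ and $\delta\in(0,1/2)$, and let $X$ consist of $N$ copies of $X_0$. For all sufficiently large $N$, the binding function of $\hp_\delta$ is injective on $\R^p$.
\end{Proposition}

For continuous covariates, $\delta_0(X)$ decreases with $n$ and $p$. If the two classes overlap substantially, it can be replaced by a threshold that depends on neither. Let $\|b\|_X\equiv\|Xb\|/\sqrt n$, and measure the overlap by
\[
\varrho(y)\equiv\min_{\|b\|_X=1}\ \frac1n\sum_{i=1}^n(\sigma_ix_i^Tb)_- .
\]
This quantity is positive exactly when the MLE exists.

\renewcommand{\theAssumption}{B$_2$}
\begin{Assumption}
\label{as:B2}
For some $c\in(0,1/2]$, we have $\varrho(y)\ge c$ and $0<\delta\le(c/64)\exp(-128/c^2)$.
\end{Assumption}

\begin{Proposition}
\label{prop:free}
Under Assumption~\ref{as:B2}, the JIE based on $\hp_\delta$ is well posed at $y$. Moreover, $\|\pi(\theta)-\hp_\delta(y)\|_X\ge c$ whenever $\|\theta\|_X\ge1/\delta$.
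\end{Proposition}

The proof is given in Appendix~\ref{app:free}. The constants are not optimized. Some restriction on $\delta$ is nevertheless needed in both Proposition~\ref{prop:ps} and Proposition~\ref{prop:free}, because pseudo-values can also destroy existence.

\begin{Proposition}
\label{prop:counter}
For every $\delta\in(0,1/2)$, there are an irreducible $6\times2$ design and a sample $y$ such that the MLE exists but \eqref{eq:jie}, with $\hp=\hp_\delta$, has no root.
\end{Proposition}

The example is constructed in Appendix~\ref{app:counter}.

\subsection{Finitely Many Simulations}
\label{sec:finiteH}

In practice, $\pi$ is replaced by an average over $H$ simulated samples. We consider the usual sampler $Y_i(\theta,\omega)\equiv\one\{\omega_i\le q_i(\theta)\}$. The seeds $\omega^1,\omega^2,\dots$ are uniform on $(0,1)^n$ and are independent of one another and of the data. Put
\[
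\pi_H(\theta)\equiv\frac1H\sum_{h=1}^H\hp\big(Y(\theta,\omega^h)\big).
\]

\begin{Proposition}
\label{prop:H}
\leavevmode
\begin{enumerate}
\item If $y$ is completely separated then, for every $\hp$ and every $H$, the roots of $\pi_H(\theta)=\hp(y)$ contain a half-line.
\item If the JIE is well posed at $y$ then, almost surely as $H\to\infty$, the minimizers of $\|\pi_H(\theta)-\hp(y)\|$ over $\R^p$ approach the compact set of roots of \eqref{eq:jie}, uniformly.
\item Let $n>p$ and $\hp=\hp_\delta$. For Lebesgue-almost every design and every $H$, a point $\theta$ satisfies $\pi_H(\theta)=\hp(y)$ only if all $H$ simulated samples equal $y$. If $y$ has law $P_{q(\theta_0)}$, such a point exists with probability at most $(en/p)^p\max_{y'}P_{q(\theta_0)}(y')$.
\end{enumerate}
\end{Proposition}

The proof is given in Appendix~\ref{app:H}. The first two parts show that the distinction drawn above carries over to large finite $H$. The third part explains why we work with minimizers there. When $p/n\to0$ and the linear predictors are bounded, an exact root of the simulated equation is exponentially unlikely for almost every design. The statement that such a root exists and is unique \citep[Lemma~1]{GKOV18} therefore cannot be applied to this example.

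\subsection{Main Results}
\label{sec:main}

We now combine the preceding results. The first theorem follows from Propositions~\ref{prop:lower} and~\ref{prop:cubic}. It gives the exact limit of the method.

\begin{Theorem}
\label{thm:all}
For every design and every sample $y$, the following statements are equivalent:
\begin{enumerate}
\item the JIE is well posed at $y$ for some auxiliary estimator;
\item equation \eqref{eq:jie} has an identified root for some auxiliary estimator;
\item $y$ is not completely separated.
\end{enumerate}
For small enough $\eps$, the auxiliary estimator \eqref{eq:cubic} has an injective binding function and works for all such $y$ at once. Hence, for every $\theta_0\in\R^p$,
\[
\min_{\hp}\ P_{q(\theta_0)}\big(\text{\eqref{eq:jie} has no identified root}\big)=P_{q(\theta_0)}\big(Y\text{ is completely separated}\big).
\]
\end{Theorem}

The second theorem follows from Propositions~\ref{prop:lower}, \ref{prop:ps} and~\ref{prop:rep}, together with the discussion after Assumption~\ref{as:A}.

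\begin{Theorem}
\label{thm:ps}
Suppose that Assumption~\ref{as:B1} holds.
\begin{enumerate}
\item If the design is irreducible, the JIE based on $\hp_\delta$ is well posed at $y$ if and only if $y$ is not completely separated.
\item For any design, the same equivalence holds for $\hp_{\delta,K}$ with $K=\lambda vv^T$, for almost every $v$ and all sufficiently small $\lambda>0$.
\item If the design consists of sufficiently many copies of a fixed irreducible design, then \eqref{eq:jie} with $\hp=\hp_\delta$ has no root when $y$ is completely separated, and exactly one root otherwise.
\end{enumerate}
\end{Theorem}

Since $\hp_\delta$ is continuous in the design, Proposition~\ref{prop:cont} implies that its binding function cannot always be injective. The following corollary, proved in Appendix~\ref{app:lower}, makes this precise. It also shows that the word ``identified'' cannot be removed from Theorem~\ref{thm:all}.

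\begin{Corollary}
\label{cor:fold}
For every $\delta\in(0,1/4)$, there are a design with $p=2$ and a completely separated sample for which \eqref{eq:jie}, with $\hp=\hp_\delta$, has a root. For this design, the binding function of $\hp_\delta$ is not injective.
\end{Corollary}

\section{The Phase Transition for Gaussian Covariates}
\label{sec:gauss}

Suppose that the rows of $X$ are drawn independently from $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite, and are then held fixed in the simulations. Let $y$ have law $P_{q(\theta_0)}$, where $\theta_0^T\Sigma\theta_0=\gamma^2$ is fixed, and let $p/n\to\kappa\in(0,1)$. Let $Z$ be standard normal with density $\varphi$, and let $V$ be independent of $Z$ with density $2\mu(\gamma v)\varphi(v)$. Define
\[
\kappa_*(\gamma)\equiv\min_{t\in\R}\ \E\big[(Z-tV)_+^2\big].
\]
\citet{CaSu20} prove that the probability that the MLE exists tends to $0$ if $\kappa>\kappa_*(\gamma)$, and to $1$ if $\kappa<\kappa_*(\gamma)$. The result is stated in this form in \citet[Theorem~1]{SuCa19}. The auxiliary estimator $\hp_\delta$ has no such transition, but the transition reappears after the correction.

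\begin{Theorem}
\label{thm:gauss}
In the setting above, the following statements hold.
\begin{enumerate}
\item If $\kappa>\kappa_*(\gamma)$ then, with probability tending to one, there is no auxiliary estimator for which the JIE is well posed or \eqref{eq:jie} has an identified root.
\item If $\kappa<\kappa_*(\gamma)$, there is a $\delta_*(\kappa,\gamma)>0$ such that, with probability tending to one, the JIE based on $\hp_\delta$ is well posed for every $\delta\in(0,\delta_*]$, and all its roots satisfy $\|\theta\|_X<1/\delta$.
\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app:gauss}. In the first part, the auxiliary estimator may even depend on $\theta_0$. In the second, $\delta_*$ does not decrease with $n$.

\section{Discrete Designs and Paired Comparisons}
\label{sec:discrete}

For Gaussian covariates, quasi-complete separation has probability zero, so nothing is gained over the MLE. Discrete designs behave very differently.

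For any design, the completely separated samples correspond to the regions cut out by the hyperplanes $x_i^T\theta=0$. There are at most $2\sum_{k<p}\binom{n-1}{k}$ such regions, with equality for rows in general position \citep{Cove65}. If $\max_i|x_i^T\theta_0|\le R$, the optimal failure probability in Theorem~\ref{thm:all} is therefore at most
\begin{equation}
2\mu(R)^n\sum_{k=0}^{p-1}\binom{n-1}{k}.
\label{eq:cover}
\end{equation}
At $\theta_0=0$, this tends to zero exponentially for \emph{every} sequence of designs with $\limsup p/n<1/2$. The MLE has no guarantee of this kind.

As an example, consider the Bradley--Terry model for $p+1$ teams, with one game on each edge of a graph. The row for the edge $\{j,k\}$ is $(e_j-e_k)^T$, where $e_1,\dots,e_p$ is the standard basis and $e_{p+1}\equiv0$.

\begin{Corollary}
\label{cor:bt}
Fix $d\ge5$. Let the graph be simple, $d$-regular and $2$-connected, let $\theta_0=0$, and let $0<\delta<1/(2n)$. As $p\to\infty$, the MLE exists with probability tending to zero, while the JIE based on $\hp_\delta$ is well posed with probability tending to one. Both limits are approached exponentially fast.
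\end{Corollary}

The proof is given in Appendix~\ref{app:bt}.

\section{Conclusions}
\label{sec:concl}

Finiteness of an auxiliary estimator is not inherited by its indirect inference correction. With fixed covariates and an exact binding function, the correction can be made well posed on the samples that are not completely separated, and on no others. Pseudo-values achieve this for irreducible designs and small $\delta$. An application that requires a well-posed estimate under complete separation must change the estimating equation, since changing the auxiliary estimator will not suffice.

Our results concern existence, and they make no claim about bias or accuracy on separated samples. They do not cover randomized auxiliary estimators or schemes that simulate new covariates. Two questions remain open. We do not know whether the second part of Theorem~\ref{thm:gauss} holds for every $\delta\in(0,1/2)$. We also do not know whether the IB always finds the roots given by Theorem~\ref{thm:ps}.

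\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}
\huge\textsc{Appendices}
\end{center}

We use two standard consequences of Brouwer's theorems. The first is invariance of domain: a continuous injective map from an open subset of $\R^p$ to $\R^p$ is open. The second, which we call the \emph{acute angle lemma}, states that a continuous map $g:\R^p\to\R^p$ has a zero if $\theta^Tg(\theta)>0$ on some sphere centred at the origin.

\section{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:cont} and of Corollary~\ref{cor:fold}}
\label{app:lower}

\emph{Proposition~\ref{prop:lower}.} Let $\mathcal U$ be a bounded open neighbourhood of an identified root, as in the definition. By invariance of domain, $\pi(\mathcal U)$ contains a ball centred at $\hp(y)$. No point outside $\mathcal U$ is mapped into $\pi(\mathcal U)$, which proves the first part.

If $b$ separates $y$ completely, then $q(tb)\to y$ as $t\to\infty$. Hence $\pi(tb)\to\bp(y)=\hp(y)$, which proves the second part.

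If $\pi$ is also injective, any root would be identified. So there is no root, and the IB has no limit. Finally, $\pi$ is open, so any neighbourhood of a point $\theta$ contains points whose image is closer to $\hp(y)$ than $\pi(\theta)$ is. A minimizer over a compact set therefore cannot be an interior point. \hfill\qedsymbol

\medskip
\emph{Proposition~\ref{prop:cont}.} Suppose that $b$ separates $y$ for the design $X$, and that \eqref{eq:jie} has a root. Let $X_t$ have rows $(x_i+t\sigma_ib)^T$. For small $t>0$ this is a design, and $b$ separates $y$ completely for it.

By invariance of domain, $\pi_X$ has a continuous inverse $g$ on a closed ball $\mathcal D$ centred at $\hp_X(y)$. As $t\to0$, the map
\[
v\longmapsto v-\pi_{X_t}(g(v))+\hp_{X_t}(y)
\]
converges uniformly on $\mathcal D$ to the centre of $\mathcal D$. For small $t$, it thus maps $\mathcal D$ into itself and has a fixed point $v$. Then $g(v)$ is a root for the design $X_t$. Since $\pi_{X_t}$ is injective, this contradicts Proposition~\ref{prop:lower}. \hfill\qedsymbol

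\medskip
\emph{Corollary~\ref{cor:fold}.} Take $N$ copies of the rows $(1,0)$, $(0,1)$ and $(1,1)$, with $N$ large. Let $y$ contain both responses on the copies of the first row, and only ones elsewhere. This sample is separated by $(0,1)^T$, but it is not completely separated. By Propositions~\ref{prop:ps} and~\ref{prop:rep}, there is a root and $\pi_X$ is injective. The construction in the previous proof then gives a root for a design $X_t$ under which $y$ is completely separated. By Proposition~\ref{prop:lower}, $\pi_{X_t}$ is not injective. \hfill\qedsymbol

\section{Proof of Proposition~\ref{prop:cubic}}
\label{app:cubic}

Let $\mathcal Z\equiv X^T[-\frac12,\frac12]^n$, which is the convex hull of the values of $z$. The mean map $m(\theta)\equiv X^T(q(\theta)-\frac12\one)$ is a diffeomorphism from $\R^p$ onto $\Int\mathcal Z$ \citep[Chapter~9]{Barn78}. Its Jacobian is $X^TWX$, where $W$ is diagonal with entries $q_i(\theta)(1-q_i(\theta))$.

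We also need a classical property of weighted least squares \citep[see][]{BeTe90}. For every positive diagonal $W$ and every $u\in\R^n$, the vector $(X^TWX)^{-1}X^TWu$ is a convex combination of the vectors $X_I^{-1}u_I$, where $X_I$ ranges over the nonsingular $p\times p$ submatrices of $X$. Consequently,
\begin{equation}
\sup_W\big\|WX(X^TWX)^{-1}\big\|\le\max_I\|X_I^{-1}\|<\infty .
\label{eq:wls}
\end{equation}

\emph{Injectivity.} Let $U(q)\equiv\E_q[\|z(Y)\|^2z(Y)]$, and define $Q$ on $\Int\mathcal Z$ by $Q(m(\theta))\equiv U(q(\theta))$. Then
\[
\pi(\theta)=m(\theta)+\eps Q(m(\theta)).
\]
The Jacobian of $Q$ is $\nabla U(q)\,WX(X^TWX)^{-1}$. It is bounded, by \eqref{eq:wls} and because $U$ is a polynomial. Hence $Q$ is Lipschitz on the convex set $\Int\mathcal Z$, with some constant $\Lambda$.

Extend $Q$ to $\mathcal Z$ by continuity, and then to $\R^p$ by composing with the projection onto $\mathcal Z$. The extension is bounded and $\Lambda$-Lipschitz. For $\eps\Lambda<1$, the map $m\mapsto m+\eps Q(m)$ is a bijection of $\R^p$, by Banach's fixed point theorem. Therefore $\pi$ is injective.

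\emph{Existence.} Fix a sample $y$ that is not completely separated, and write $z\equiv z(y)$. Let $m_\eps\in\R^p$ solve $m+\eps Q(m)=z+\eps\|z\|^2z$. Since $Q$ is bounded and Lipschitz,
\begin{equation}
m_\eps=z-\eps\big(Q(z)-\|z\|^2z\big)+\mathcal O(\eps^2).
\label{eq:meps}
\end{equation}
There are finitely many samples, so it is enough to show that $m_\eps\in\Int\mathcal Z$ for small $\eps$.

As $0\in\Int\mathcal Z$, the polytope $\mathcal Z$ is defined by finitely many inequalities $\ell^Tm\le1$. If $\ell^Tz<1$, then $\ell^Tm_\eps<1$ for small $\eps$. Suppose now that $\ell^Tz=1$. Choose $\theta_k$ such that $m(\theta_k)\to z$ and $q(\theta_k)$ converges to some $q$. Then $Q(z)=U(q)$ and $\E_q[z(Y)]=z$. The second equality forces $\ell^Tz(Y)=1$ almost surely under $P_q$. Hence
\[
\ell^T\big(Q(z)-\|z\|^2z\big)=\E_q\|z(Y)\|^2-\|z\|^2=\sum_{i=1}^nq_i(1-q_i)\|x_i\|^2 .
\]

Suppose that this sum is zero. Then $q\in\{0,1\}^n$, and $\theta_k$ separates $q$ completely for large $k$. Since $X^Tq=X^Ty$, we get
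\[
0=\theta_k^TX^T(q-y)=\sum_{i=1}^n|x_i^T\theta_k|\,|q_i-y_i|.
\]
So $y=q$ is completely separated, contrary to our choice. The sum is therefore positive, and \eqref{eq:meps} gives $\ell^Tm_\eps<1$ for small $\eps$. \hfill\qedsymbol

\section{Proof of Proposition~\ref{prop:ps}}
\label{app:ps}

Write $\hp\equiv\hp_{\delta,K}$, and define
\[
F(\beta)\equiv\frac{X^T(q(\beta)-\delta\one)+K\beta}{1-2\delta}.
\]
This map is the gradient of a strictly convex function, so it is injective. The first-order condition of \eqref{eq:ps} reads $F(\hp(y))=X^Ty$.

For $b\neq0$, let $a_i\equiv|x_i^Tb|$ and $s_i\equiv\sign(x_i^Tb)$, and put
\[
h(b)\equiv\sum_i(x_i^Tb)_+,\qquad D_b(y)\equiv\sum_i(\sigma_ix_i^Tb)_-,\qquad L_b(\beta)\equiv\sum_ia_i\,\mu(-s_ix_i^T\beta).
\]
Here $h$ is the support function of $X^T[0,1]^n$, and $D_b(y)=0$ exactly when $b$ separates $y$. Using $\mu(t)=1-\mu(-t)$ and $\sum_ix_i^Tb=2h(b)-\|Xb\|_1$, we obtain
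\begin{equation}
b^TX^Ty=h(b)-D_b(y),\qquad b^TF(\beta)=h(b)+\frac{\delta\|Xb\|_1-L_b(\beta)+b^TK\beta}{1-2\delta}.
\label{eq:ident}
\end{equation}
In particular, for $K=0$,
\begin{equation}
L_b(\hp_\delta(y))=\delta\|Xb\|_1+(1-2\delta)D_b(y).
\label{eq:L}
\end{equation}

\begin{Lemma}
\label{lem:sign}
Under Assumption~\ref{as:B1}, there is a $k_0>0$ such that the following holds whenever $\|K\|\le k_0$. If $b$ separates $y$ and $x_i^Tb\neq0$, then $\sigma_ix_i^T\hp(y)>0$.
\end{Lemma}

\begin{proof}
First let $K=0$. The cone $\{b:\sigma_jx_j^Tb\ge0\text{ for all }j\}$ is pointed, because $X$ has rank $p$. It is therefore generated by its extreme rays, and these are spanned by elements of $\mathcal B$. At least one of them is not orthogonal to $x_i$, so we may assume that $b\in\mathcal B$. Then $s_i=\sigma_i$, and \eqref{eq:L} gives
\[
n_ia_i\,\mu\big(-\sigma_ix_i^T\hp(y)\big)\le L_b(\hp(y))=\delta\|Xb\|_1<n_ia_i/2 .
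\]
Hence $\sigma_ix_i^T\hp(y)>0$. These are finitely many strict inequalities, indexed by pairs $(y,i)$. They persist for small $K$, because $\hp_{\delta,K}(y)$ is continuous in $K$.
\end{proof}

In the rest of this appendix, $\|K\|\le k_0$.

\begin{Lemma}
\label{lem:jensen}
Suppose that $b$ separates every sample in the support of $P_q$. Then $b^TF(\bp(q))\ge h(b)$. If equality holds, then $x_i^T\hp(Y)$ is constant under $P_q$ for every $i$ with $x_i^Tb\neq0$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:sign}, $s_ix_i^T\hp(Y)>0$ almost surely whenever $a_i>0$. The function $t\mapsto\mu(-t)$ is strictly convex on $(0,\infty)$. Hence $L_b(\bp(q))\le\E_q[L_b(\hp(Y))]$, with equality only under the stated condition. By \eqref{eq:ident},
\[
b^TF(\bp(q))\ge\E_q\big[b^TF(\hp(Y))\big]=\E_q[b^TX^TY]=h(b).\qedhere
\]
\end{proof}

Now fix a sample $y$ that is not completely separated.

\medskip
\emph{Step 1: there is no root at infinity.} Suppose that $\|\theta_k\|\to\infty$ and $\pi(\theta_k)\to\hp(y)$. Along a subsequence, $q(\theta_k)\to q$, and then $\bp(q)=\hp(y)$. Such limits $P_q$ are the boundary distributions familiar from likelihood theory \citep{Barn78,Geye09}.

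Let $A\equiv\{i:0<q_i<1\}$ and $V_1\equiv\{v:x_i^Tv=0\text{ for all }i\in A\}$. For $i\in A$ the sequence $x_i^T\theta_k$ converges, so the projection of $\theta_k$ onto $V_1^\perp$ is bounded. For $i\notin A$ we have $(2q_i-1)x_i^T\theta_k\to\infty$. Let $b$ be the projection of $\theta_k$ onto $V_1$ for some large $k$. Then $b\neq0$ and
\[
x_i^Tb=0\quad(i\in A),\qquad (2q_i-1)\,x_i^Tb>0\quad(i\notin A).
\]
So $b$ separates every sample in the support $\mathcal S\equiv\{y':y'_i=q_i\text{ for }i\notin A\}$ of $P_q$. Lemma~\ref{lem:jensen} gives
\[
h(b)\le b^TF(\bp(q))=b^TX^Ty=h(b)-D_b(y).
\]
Thus $D_b(y)=0$, and equality holds in Lemma~\ref{lem:jensen}. The set $A$ is not empty, since otherwise $b$ would separate $y$ completely.

Let $V_2$ be the span of the differences $\hp(y')-\hp(y'')$ with $y',y''\in\mathcal S$. We show that $V_1$ and $V_2$ violate Assumption~\ref{as:A}. The rows with $i\in A$ are orthogonal to $V_1$ by definition. The other rows are orthogonal to $V_2$, by the equality case of Lemma~\ref{lem:jensen}. Since $X$ has rank $p$, it follows that $V_1\cap V_2=\{0\}$.

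Next we show that $V_1+V_2=\R^p$. Suppose that some $v\neq0$ is orthogonal to both subspaces. Since $v\in V_1^\perp$, we can write $v=\sum_{i\in I}c_ix_i$, where $I\subset A$, the vectors $(x_i)_{i\in I}$ are linearly independent, and all $c_i\neq0$. Choose $u$ such that $c_ix_i^Tu>0$ for $i\in I$ and $x_i^Tu\neq0$ for all $i\in A$. For small $t>0$, the vectors $b\pm tu$ completely separate two samples $y^\pm\in\mathcal S$. By Lemma~\ref{lem:sign}, $x_i^T\hp(y^\pm)$ has the sign of $\pm x_i^Tu$ for each $i\in A$. Therefore
\[
v^T\hp(y^+)>0>v^T\hp(y^-),
\]
which contradicts $v\perp V_2$. So $\R^p=V_1\oplus V_2$. Both subspaces are nonzero: $b\in V_1$, and $V_1\neq\R^p$ because $A$ is not empty.

Finally, let $v_1\in V_1$ and $y',y''\in\mathcal S$, and write $\beta'\equiv\hp(y')$ and $\beta''\equiv\hp(y'')$. The vector $y'-y''$ is supported on $A$, so
\[
0=(1-2\delta)\,v_1^TX^T(y'-y'')=\sum_i(x_i^Tv_1)\big[\mu(x_i^T\beta')-\mu(x_i^T\beta'')\big]+v_1^TK(\beta'-\beta'').
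\]
Every term of the sum vanishes, because its first factor is zero for $i\in A$ and its second factor is zero for $i\notin A$. Hence $v_1^TKv_2=0$ for all $v_2\in V_2$. This contradicts Assumption~\ref{as:A}.

\medskip
\emph{Step 2: there is a root.} Let $w$ be an interior point of $X^T[0,1]^n$. We claim that $\theta^T[F(\pi(\theta))-w]>0$ whenever $\|\theta\|$ is large enough. If not, there is a sequence with $\|\theta_k\|\to\infty$, $\theta_k/\|\theta_k\|\to b$ and $q(\theta_k)\to q$, for which
\[
b^TF(\bp(q))\le b^Tw<h(b).
\]
But $q_i=\one\{x_i^Tb>0\}$ whenever $x_i^Tb\neq0$, so $b$ separates every sample in the support of $P_q$. This contradicts Lemma~\ref{lem:jensen} and proves the claim. By the acute angle lemma, $F(\pi(\theta))=w$ has a solution.

Now take interior points $w_k\to X^Ty$ and corresponding solutions $\theta_k$. The sequence $\pi(\theta_k)$ is bounded, and each of its limit points $\beta$ satisfies $F(\beta)=X^Ty$. Hence $\pi(\theta_k)\to\hp(y)$. By Step~1 the sequence $\theta_k$ is bounded, and any limit point of it is a root. \hfill\qedsymbol

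\section{Proof of Proposition~\ref{prop:rep}}
\label{app:rep}

Let $X_0$ have rows $x_1^T,\dots,x_J^T$, and let $\mathcal Z_0\equiv X_0^T[0,1]^J$. Let $F$ be the map of Appendix~\ref{app:ps} for $X_0$ and $K=0$. It has a symmetric positive definite Jacobian, so it is a diffeomorphism onto an open set. This set contains $\mathcal Z_0$, because \eqref{eq:ps} remains coercive for responses in $[0,1]$. Let $G\equiv F^{-1}$. On the compact convex set $\mathcal Z_0$, the Jacobian $\nabla G$ is Lipschitz and its smallest eigenvalue is bounded away from zero. For the replicated design, $\hp_\delta(y)=G(X^Ty/N)$.

Regard $\bp$ as a function of the $J$ group probabilities $q$, and let $m\equiv X_0^Tq$. Let $S_j$ be the statistic $X^TY/N$ with one response in group $j$ set to zero. Then $\E_q\|S_j-m\|=\mathcal O(N^{-1/2})$ uniformly in $q$, and so
\[
\frac{\partial\bp}{\partial q_j}=N\,\E_q\big[G(S_j+x_j/N)-G(S_j)\big]=\nabla G(m)\,x_j+\mathcal O(N^{-1/2}).
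\]

The map $\theta\mapsto m$ is a diffeomorphism onto $\Int\mathcal Z_0$. By \eqref{eq:wls} applied to $X_0$, the Jacobian of $\pi$ as a function of $m$ is
\[
\big[\nabla G(m)X_0^T+\mathcal O(N^{-1/2})\big]\,WX_0(X_0^TWX_0)^{-1}=\nabla G(m)+\mathcal O(N^{-1/2}),
\]
uniformly on $\Int\mathcal Z_0$. For large $N$, its symmetric part is positive definite throughout this convex set. So $\pi$ is a strictly monotone function of $m$, and hence it is injective. \hfill\qedsymbol

\section{Proof of Proposition~\ref{prop:free}}
\label{app:free}

We use the notation of Appendix~\ref{app:ps} with $K=0$, and write $\langle u_i\rangle\equiv n^{-1}\sum_iu_i$. Since $\|X\beta\|_1=D_\beta(y)+D_{-\beta}(y)$, Assumption~\ref{as:B2} implies
\begin{equation}
\|X\beta\|_1/n\ge2c\,\|\beta\|_X\qquad\text{for all }\beta.
\label{eq:l1}
\end{equation}
Let $\theta=tb$, where $\|b\|_X=1$ and $t\ge1/\delta$. Then $\langle a_i^2\rangle=1$ and $2c\le\langle a_i\rangle\le1$. By \eqref{eq:L},
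\begin{equation}
L_b(\hp(y))/n\ge2\delta c+(1-2\delta)c=c .
\label{eq:obs}
\end{equation}
We will show that
\begin{equation}
L_b(\pi(\theta))/n\le3c/4 .
\label{eq:sim}
\end{equation}

Let $Y$ have law $P_{q(\theta)}$. Put $\sigma_i'\equiv2Y_i-1$, $\eta_i\equiv x_i^T\hp(Y)$ and $\tau_i\equiv s_i\eta_i$. When $a_i>0$, we have $\Pr(\sigma_i'\neq s_i)\le e^{-ta_i}$. Applying \eqref{eq:L} to $Y$ gives
\begin{equation}
\big\langle a_i\,\E\mu(-\tau_i)\big\rangle\le\delta+\langle a_ie^{-ta_i}\rangle\le\delta+1/t\le2\delta .
\label{eq:first}
\end{equation}

Next we bound the negative parts of the $\tau_i$. Comparing the minimum in \eqref{eq:ps} with the value at $\beta=0$ gives
\[
\big\langle(1-\delta)(\sigma_i'\eta_i)_-+\delta(\sigma_i'\eta_i)_+\big\rangle\le\log2 .
\]
Hence $\langle(\sigma_i'\eta_i)_-\rangle\le1$ and $\langle|\eta_i|\rangle\le1/\delta$. By \eqref{eq:l1}, we also have $\langle\eta_i^2\rangle^{1/2}\le1/(2c\delta)$. Let $I\equiv\{i:a_i\ge c/4\}$. Since $(\tau_i)_-\le(\sigma_i'\eta_i)_-+|\eta_i|\one\{\sigma_i'\neq s_i\}$, the Cauchy--Schwarz inequality yields
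\begin{equation}
\big\langle\one\{i\in I\}\,\E(\tau_i)_-\big\rangle\le1+\frac{e^{-c/(8\delta)}}{2c\delta}\le2 .
\label{eq:second}
\end{equation}
The last step uses $e^{-x}\le2/x^2$ and $\delta\le c^3/64$.

Let $M\equiv128/c^2$. We split $L_b(\pi(\theta))/n=\langle a_i\,\mu(-\E\tau_i)\rangle$ into four parts.
\begin{itemize}
\item The indices outside $I$ contribute at most $c/4$.
\item If $i\in I$ and $\Pr(\tau_i<M)>1/2$, then $\E\mu(-\tau_i)\ge e^{-M}/4$. By \eqref{eq:first}, these indices contribute at most $8\delta e^M\le c/8$.
\item By \eqref{eq:second}, at most $8n/M$ indices in $I$ satisfy $\E(\tau_i)_->M/4$. By the Cauchy--Schwarz inequality, they contribute at most $\sqrt{8/M}=c/4$.
\item The remaining indices satisfy $\E\tau_i\ge M/2-M/4$. They contribute at most $e^{-M/4}\le c/8$.
\end{itemize}
This proves \eqref{eq:sim}.

The function $L_b/n$ is $\frac14$-Lipschitz for $\|\cdot\|_X$. So \eqref{eq:obs} and \eqref{eq:sim} give $\|\pi(\theta)-\hp(y)\|_X\ge c$. By \eqref{eq:ident}, they also give
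\[
b^T\big[F(\pi(\theta))-F(\hp(y))\big]=\frac{L_b(\hp(y))-L_b(\pi(\theta))}{1-2\delta}>0 .
\]
This holds whenever $\|\theta\|_X\ge1/\delta$. The acute angle lemma and the injectivity of $F$ now give a root. \hfill\qedsymbol

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

We start with the five observations
\[
x_1=(1,0)^T,\qquad x_2=x_3=x_4=(0,1)^T,\qquad x_5=\eps(\alpha,-1)^T,\qquad y=(1,1,1,0,1).
\]
We choose $\alpha\in(0,1)$ small, depending on $\delta$, and then let $\eps\downarrow0$. We claim that, for small $\eps$, no vector $q=(q_1,r,r,r,q_5)\in[0,1]^5$ satisfies $\bp(q)=\hp(y)$.

\emph{The case $\eps=0$.} By the implicit function theorem, $\hp(Y)$ is smooth in $\eps$. At $\eps=0$ it equals $((2Y_1-1)\lambda_2,\tau)^T$. Here $\tau$ takes the values $-\lambda_2,-\lambda_1,\lambda_1,\lambda_2$ when $Y_2+Y_3+Y_4=0,1,2,3$, and the constants $0<\lambda_1<\lambda_2$ depend only on $\delta$. For odd $j$,
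\[
\E_r[\tau^j]=\lambda_2^jA_r+\lambda_1^jB_r,\qquad A_r\equiv r^3-(1-r)^3,\qquad B_r\equiv3r(1-r)(2r-1).
\]
The mean $\E_r[\tau]$ is strictly increasing in $r$, and it equals $\lambda_1$ at a unique $r_0\in(1/2,1)$. At this point,
\[
\Delta\equiv\E_{r_0}[\tau^3]-(\E_{r_0}[\tau])^3=\E_{r_0}[\tau^3]-\lambda_1^2\,\E_{r_0}[\tau]=\lambda_2A_{r_0}(\lambda_2^2-\lambda_1^2)>0 .
\]

\emph{Reduction to $q_1=q_5=1$.} Suppose that the claim fails along a sequence $\eps\downarrow0$. The second coordinate of $\bp(q)=\hp(y)$ then gives $r\to r_0$. Let
\[
\xi(\beta)\equiv\alpha\beta_1-\beta_2,\qquad f(\beta)\equiv\mu(\beta_1)+\eps\alpha\,\mu(\eps\xi(\beta)).
\]
The first estimating equation is $f(\hp(Y))=\tilde Y_1+\eps\alpha\tilde Y_5$. We have $\nabla f(\beta)=(\mu'(\beta_1),0)+\mathcal O(\eps^2)$ and, uniformly in $q$,
\[
\frac{\partial\bp_1}{\partial q_1}=2\lambda_2+\mathcal O(\eps),\qquad\frac{\partial\bp_1}{\partial q_5}=\frac{\eps\alpha(1-2\delta)}{\mu'(\lambda_2)}+\mathcal O(\eps^2).
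\]
The derivatives of $\bp_2$ are bounded. For small $\eps$, the function $f(\bp(q))$ is therefore increasing in $q_1$ and in $q_5$.

Let $\beta\equiv\hp(Y)$, where $Y$ now has law $P_{(1,r,r,r,1)}$. By the monotonicity just shown, $f(\E\beta)\ge f(\hp(y))$. By the first estimating equation, $f(\beta)=f(\hp(y))$ almost surely. Hence
\begin{equation}
f(\E\beta)-\E f(\beta)\ge0 .
\label{eq:gap}
\end{equation}

\emph{The sign of the Jensen gap.} Below, $C$ denotes constants that depend only on $\delta$. Since $f(\beta)$ is constant, $\beta_1$ varies by at most $C\alpha\eps^2$. So $|\mu(\E\beta_1)-\E\mu(\beta_1)|\le C\alpha^2\eps^4$. Moreover, $\mu(t)=\frac12+\frac t4-\frac{t^3}{48}+\mathcal O(t^5)$ and $\xi\equiv\xi(\beta)=\alpha\lambda_2-\tau+\mathcal O(\eps)$. It follows that
\[
\mu(\eps\E\xi)-\E\mu(\eps\xi)=\frac{\eps^3}{48}\Big[-\Delta+3\alpha\lambda_2\operatorname{var}_{r_0}(\tau)+o(1)\Big].
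\]
The left side of \eqref{eq:gap} is thus at most $\eps^4[-\alpha\Delta/48+C\alpha^2+o(1)]$. This is negative when $\alpha$ and then $\eps$ are small. The contradiction proves the claim.

\emph{The sixth observation.} Fix such $\alpha$ and $\eps$. By compactness, $\hp(y)$ lies at a positive distance from $\pi(\R^2)$. Add the observation $x_6=(\eps',0)^T$ with $y_6=0$. As $\eps'\downarrow0$, the new auxiliary estimator converges to the old one on each of the $2^6$ samples. The law of the first five responses does not change, so the binding function converges uniformly on $\R^2$. For small $\eps'$ there is therefore still no root.

Both responses now occur on each positive coordinate half-axis. So the sample is not separated, and the MLE exists. The design is irreducible because it has three pairwise non-parallel rows. \hfill\qedsymbol

\section{Proof of Proposition~\ref{prop:H}}
\label{app:H}

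If $b$ separates $y$ completely, then $Y(tb,\omega^h)=y$ for all $h\le H$ once $t$ is large. This proves the first part.

For every $\theta$ and $y'$, the set $\{\omega:Y(\theta,\omega)=y'\}$ is a box in $(0,1)^n$. The multivariate Glivenko--Cantelli theorem gives $e_H\equiv\sup_\theta\|\pi_H(\theta)-\pi(\theta)\|\to0$ almost surely. Minimizers exist because $\pi_H$ takes finitely many values. Since \eqref{eq:jie} has a root, every minimizer $\theta$ satisfies $\|\pi(\theta)-\hp(y)\|\le2e_H$. The second part follows from well-posedness and the continuity of $\pi$.

For the third part, fix $H$ and samples $y,y^1,\dots,y^H$, with $y^h_i\neq y_i$ for some $h$ and $i$. The $n\times p$ matrices of rank $p$, with zero rows allowed, form an open set, which is connected because $n>p$. By the implicit function theorem,
\[
X\longmapsto\sum_{h=1}^H\big[\hp_\delta(y^h)-\hp_\delta(y)\big]
\]
is real analytic on this set. It is not identically zero. Indeed, let row $i$ be $e_1^T$, let $p-1$ other rows be $e_2^T,\dots,e_p^T$, and let the remaining rows be zero. The first coordinate of the map is then a positive multiple of $\sum_h(y_i^h-y_i)\neq0$. Its zero set is therefore Lebesgue-null, and there are only countably many such maps.

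Outside these null sets, a root requires $y=Y(\theta,\omega^h)$ for all $h$. Almost surely, the $n$ affine hyperplanes $\{\theta:q_i(\theta)=\omega_i^1\}$ produce at most $\sum_{k\le p}\binom nk\le(en/p)^p$ different vectors $Y(\theta,\omega^1)$. The bound follows because $y$ is independent of $\omega^1$. \hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

Almost surely, any $p$ rows of $X$ are linearly independent. If $b$ separates $y$, the rows orthogonal to $b$ are then linearly independent, so a small perturbation of $b$ separates $y$ completely. The first part now follows from the Cand\`es--Sur theorem and Proposition~\ref{prop:lower}.

For the second part, by Proposition~\ref{prop:free}, it is enough to find a constant $c>0$ such that $\Pr(\varrho(y)\ge c)\to1$. We use the inequality of \citet{Gord88}, which is a standard tool for separation thresholds \citep[see e.g.][]{MRSY19}. We need the following form \citep[Theorem~II.1(i)]{TOH14}. Let the matrix $\Gamma$ and the vectors $g,g'$ have independent standard normal entries. For compact sets $S_1,S_2$, a continuous function $\psi$ and $s\in\R$,
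\begin{multline*}
\Pr\Big(\min_{w\in S_1}\max_{u\in S_2}\big[u^T\Gamma w+\psi(w,u)\big]<s\Big)\\
\le2\Pr\Big(\min_{w\in S_1}\max_{u\in S_2}\big[\|w\|\,g^Tu+\|u\|\,g'^Tw+\psi(w,u)\big]\le s\Big).
\end{multline*}

The overlap $\varrho$ is invariant under linear reparametrization, so we may take $\Sigma=I$ and $\theta_0=\gamma e_1$. Then $\sigma_ix_i^T=(V_i,\Gamma_i)$, where the $V_i$ are independent copies of $V$ and the $\Gamma_i$ are the rows of an independent standard normal matrix $\Gamma$. Write $\mathbf V\equiv(V_1,\dots,V_n)^T$. For $\phi\in[0,\pi]$, the minimum of $D_b(y)$ over unit vectors $b$ with first coordinate $\cos\phi$ is
\[
\Lambda(\phi)\equiv\min_{\|w\|=\sin\phi}\ \max_{u\in[0,1]^n}\big[u^T\Gamma w-\cos\phi\;u^T\mathbf V\big].
\]

Apply Gordon's inequality conditionally on $\mathbf V$. Put $\zeta_i\equiv g_i\sin\phi-V_i\cos\phi$. In the second optimization problem, choose $u_i=\min\{(\zeta_i)_+,M\}/M$ for a constant $M>0$. The value of that problem is then at least $M\|u\|^2-\sin\phi\,\|u\|\|g'\|$. After division by $n$, this lower bound converges in probability to
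\begin{equation}
\frac{r_M(\phi)}{M}\big[r_M(\phi)-\sqrt\kappa\,\sin\phi\big],\qquad r_M(\phi)^2\equiv\E\big[\min\{(\zeta_1)_+,M\}^2\big].
\label{eq:ao}
\end{equation}

The continuous functions $r_M$ increase with $M$ to a limit $r_\infty$. By the definition of $\kappa_*$, we have $r_\infty(\phi)\ge\sqrt{\kappa_*(\gamma)}\sin\phi$. Also, $r_\infty>0$ at both endpoints, because $V$ has full support. So $r_\infty(\phi)>\sqrt\kappa\sin\phi$ on the whole interval. By compactness, there are $M$ and $c_1>0$ such that \eqref{eq:ao} is at least $3c_1$ for all $\phi$. Thus $\Pr(\Lambda(\phi)\ge2c_1n)\to1$ for each fixed $\phi$.

With probability tending to one, $\|X\|\le3\sqrt n$. On this event, $\Lambda$ is $3n$-Lipschitz and $\|b\|_X\le3\|b\|$. A union bound over a fixed finite grid of angles then gives $\min_\phi\Lambda(\phi)\ge c_1n$, and hence $\varrho(y)\ge c_1/3$, with probability tending to one. \hfill\qedsymbol

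\section{Proof of Corollary~\ref{cor:bt}}
\label{app:bt}

The graph has a set of at least $(p+1)/(d+1)$ pairwise non-adjacent teams. These teams are undefeated independently of one another, each with probability $2^{-d}$. A sample with an undefeated team is separated. So the MLE exists with probability at most $(1-2^{-d})^{(p+1)/(d+1)}$.

In a $2$-connected graph, any two edges lie on a common cycle. The rows of a cycle form a minimal linearly dependent set, and such a set cannot be divided between two complementary subspaces. The design is therefore irreducible.

Any $p-1$ linearly independent rows form a spanning forest with two components. A vector $b\in\mathcal B$, extended by $b_{p+1}=0$, is constant on each component of such a forest. All nonzero values of $|x_i^Tb|$ are thus equal, which gives $\delta_0(X)\ge1/(2n)$.

By Theorem~\ref{thm:ps}, the JIE is well posed unless the sample is completely separated. Since $n=d(p+1)/2$, we have $p/n<2/5$. The bound \eqref{eq:cover} with $R=0$ therefore tends to zero exponentially. \hfill\qedsymbol

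\end{document}
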